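\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dead}{\mathrm{DH}}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}

\title{Approximating the Deadheading Cost in the\\ Equal-Demand Capacitated Arc Routing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the equal-demand Capacitated Arc Routing Problem (CARP), vehicles of capacity $k$ serve unit-demand edges of an undirected graph. Every solution pays for these edges once, so only the remaining cost, called the deadheading cost, can be optimized. For unlimited capacity, this cost is known to be approximable within a factor of $3$. We ask for which finite capacities such a guarantee survives. For $k=3$ and $k=4$, we give $3$-approximation algorithms. For $k=4$, we prove that no smaller constant is achievable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For every fixed $k\geq5$, it is NP-complete to decide whether deadheading can be avoided altogether, so no ratio is achievable unless $\mathrm{P}=\mathrm{NP}$. Our algorithm for $k=4$ also approximates the total cost within $\frac32$, improving the previous ratio of $2$ for this capacity.
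\end{abstract}

\section{Introduction}
The \textsc{Capacitated Arc Routing Problem} (CARP) of \citet{GW81} models services delivered along streets, such as gritting and refuse collection. An instance consists of a connected undirected graph with nonnegative edge costs $c$, a depot $v_0$, a set $E^*$ of edges called \emph{customers}, and a capacity $k$. Throughout this paper every customer has demand one, which is the \emph{equal-demand} case. A solution is a set of closed walks through the depot, each serving at most $k$ of the customers it traverses, such that every customer is served exactly once. For $k=\infty$ this is the \textsc{Rural Postman Problem} (RPP). If all customers are loops of cost zero, it is the \textsc{Capacitated Vehicle Routing Problem} (CVRP).

A vehicle that traverses an edge without serving it is \emph{deadheading}. The total cost of a solution is the constant $c(E^*)$ plus its \emph{deadheading cost}. The two objectives have the same optimal solutions, but they behave differently under approximation.

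By a $\rho$-approximation algorithm for an objective, we mean a polynomial-time algorithm whose output is always within a factor $\rho$ of the minimum of that objective. Suppose that deadheading makes up a fraction $\alpha$ of the cost of an optimal solution. Then a ratio of $\rho$ for the deadheading cost is the same as a ratio of $1+(\rho-1)\alpha$ for the total cost. A constant $\rho$ therefore gives nearly optimal solutions whenever the network can be served with little waste.

\subsection{Related work}
CARP is solvable in polynomial time for $k\leq2$. For every fixed $k\geq3$, both objectives are APX-hard, because they coincide on CVRP~\citep{Asano96}.

For the total cost, \citet{Jansen93} obtained the ratio $\frac52-\frac{3}{2k}$ by partitioning an RPP tour. \citet{ZX25a} improved it to $\frac52-\Theta(\frac1{\sqrt k})$, and their ratio is $2$ at $k=4$. Using matroid parity, \citet{ZX26} later obtained the ratio $2$ for all $k$. Better ratios are known in the two special cases: slightly below $\frac32$ for RPP~\citep{Li26}, and $\frac32$ for CVRP with $k\in\{3,4\}$~\citep{ZX25b}.

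The deadheading cost of RPP has been studied under the name \emph{Eulerian extension}, mainly in parameterized complexity~\citep{GWY17,vBFT20}. A matching together with a doubled forest approximates it within a factor of $3$; see \citet[Lemma~3.12]{vBFT20}.

The analysis of \citet{ZX25a} brings the two objectives together. It is parameterized by the deadheading fraction of an optimal tour, and one of its ingredients is an RPP tour whose deadheading cost is at most three times that of an optimal CARP solution. This property is lost when the tour is partitioned, and their bound tends to $2-\frac1k$ rather than to $1$ as the deadheading fraction tends to zero. We ask whether the loss is necessary: \emph{for which capacities can the deadheading cost be approximated, and how well?} We are not aware of earlier work on this question.

\subsection{Our results}
Assuming $\mathrm{P}\neq\mathrm{NP}$, we show that a fixed finite capacity admits a constant ratio if and only if $k\leq4$. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio for $k=4$ is exactly $3$. For $k=3$ we obtain the ratio $3$, but we do not know whether it is optimal. Table~\ref{tab:res} lists these results.

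\begin{table}[ht]
\centering
\small
\begin{tabular}{lccc}
\hline
$k$ & $3$ & $4$ & fixed $k\geq5$\\
\hline
Previous ratio & none & none & none\\
Our ratio & $\boldsymbol{3}$ (Theorem~\ref{thm:three}) & $\boldsymbol{3}$ (Theorem~\ref{thm:four}) & --\\
\hline
Previous hardness & APX-hard & APX-hard & APX-hard\\
Our hardness & -- & $\boldsymbol{3-\varepsilon}$ (Theorem~\ref{thm:hard}) & \textbf{any ratio} (Theorem~\ref{thm:five})\\
Assumption & -- & $\mathrm{NP}\not\subseteq\mathrm{BPP}$ & $\mathrm{P}\neq\mathrm{NP}$\\
\hline
\end{tabular}
\caption{Approximability of the deadheading cost in equal-demand CARP.}
\label{tab:res}
\end{table}

Our algorithm for $k=4$ is at the same time a $\frac32$-approximation algorithm for the total cost. This improves on the ratio $2$ of \citet{ZX25a,ZX26}, and extends the ratio known for CVRP with $k=4$ to CARP.

The algorithms are short and use matchings in place of tour partitioning. Most of our work goes into the lower bound for $k=4$. We show that tours with four customers can simulate tokens that move through a network in which the deadheaded edges must also meet parity conditions. We then encode a 2-to-1 game in a randomly wired network. If the game is nearly satisfiable, the same edges fix the parities and carry the tokens. If its value is small, the parities must be paid for separately, and almost every step of a token must be paid for twice.

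\section{Preliminary}
Graphs may have loops and parallel edges, and unions of edge sets count multiplicities. For a multi-set $Z$ of edges, $c(Z)$ is its cost and $\odd(Z)$ is its set of odd-degree vertices. We write $[t]=\{1,\dots,t\}$. A \emph{tour} is a closed walk through $v_0$ in which some traversals of customers are designated as services.

\begin{definition}[Deadheading cost]
A solution to CARP is a set $\T$ of tours such that
\begin{enumerate}
\item[(1)] no tour serves more than $k$ customers;
\item[(2)] every customer is served exactly once.
\end{enumerate}
Its total cost $c(\T)$ is the cost of all its traversals, and its deadheading cost is $\dead(\T)=c(\T)-c(E^*)$. The minimum values of these costs are denoted by $\OPT$ and $\dead^*$.
\end{definition}

For the algorithms, we pass to the usual \emph{metric form}~\citep{vB14}. Give each customer two private end vertices, let $V$ be the set of these vertices, and let $c$ be the shortest-path distance on $V\cup\{v_0\}$. For $v\in V$, let $\bar v$ be the other end of its customer, and let $r(v)=c(v_0,v)$. Since vehicles may follow shortest paths between services, a tour has the form $(v_0,v_1,\bar v_1,\dots,v_l,\bar v_l,v_0)$. Its edges other than the customers are called \emph{links}, and the deadheading cost is the cost of the links.

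This conversion preserves deadheading costs and lowers all total costs by the same nonnegative amount. Hence, ratios proved in the metric form hold in the input graph. We describe our hard instances as input graphs, and they remain hard in the metric form.

We use two standard facts; see \citet{Schrijver03}.

\begin{lemma}\label{lem:pair}
Every multi-set $Z$ of edges contains edge-disjoint paths that pair up the vertices of $\odd(Z)$.
\end{lemma}

\begin{lemma}\label{lem:match}
Suppose that all singletons and some pairs of a finite set are given weights $w$. A minimum-weight partition into such singletons and pairs can be found in polynomial time, by computing a maximum-weight matching for the weights $w(a)+w(b)-w(a,b)$.
\end{lemma}

\section{The Algorithms}
\subsection{The previous algorithm for unlimited capacity}
For $k=\infty$, one adds to $E^*$ a cheapest matching that makes all degrees even, and then two copies of a cheapest forest that connects the graph. The matching and the forest each cost at most $\dead^*$, which gives the ratio $3$. This is the tour $H_2$ of \citet{ZX25a}. For finite $k$, cutting this tour creates new trips to the depot, which may be expensive even when $\dead^*=0$. We therefore take the capacity into account when choosing the matching.

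\subsection{Our algorithms}
A \emph{half-tour} is a path $(v_0,u,\bar u)$ or $(v_0,u,\bar u,v,\bar v)$ that serves one or two customers. Its deadheading cost is $r(u)$ or $r(u)+c(\bar u,v)$, respectively. When $k=4$, any two half-tours can be joined into a feasible tour. Algorithm~\ref{alg:four} first chooses the half-tours and then joins them by the parity correction of \citet{Chr76}. Matching-based algorithms for CVRP with $k=4$ were given by \citet{AB99} and \citet{ZX25b}.

\begin{algorithm}[ht]
\caption{The algorithm for $k=4$}
\label{alg:four}
\small
\textbf{Input:} An instance in metric form with $k=4$.\\
\textbf{Output:} A solution $\T$.
\begin{algorithmic}[1]
\State By Lemma~\ref{lem:match}, find a set $\PP$ of half-tours that serves every customer once and has minimum deadheading cost.
\State Let $O$ be the set of last vertices of these half-tours, together with $v_0$ if $|\PP|$ is odd.
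\State Find a minimum-cost perfect matching $M$ on $O$.
\State \Return the set $\T$ of tours formed by $\PP$ and $M$.
\end{algorithmic}
\end{algorithm}

For $k=3$, call a set $Z$ of edges a \emph{linking} if it contains no customer and every vertex of $V$ lies in exactly one of its edges. An edge of $Z$ is \emph{inner} if it avoids $v_0$. A tour serves at most three customers exactly when, for each of its inner links $(u,v)$, at least one of $\bar u,\bar v$ is linked to the depot. Algorithm~\ref{alg:three} charges every inner link in advance for enforcing this condition. It uses the weights
\[
w(v_0,v)=r(v)\qquad\text{and}\qquad w(u,v)=c(u,v)+2\min\{r(\bar u),r(\bar v)\}\qquad(u,v\in V).
\]

\begin{algorithm}[ht]
\caption{The algorithm for $k=3$}
\label{alg:three}
\small
\textbf{Input:} An instance in metric form with $k=3$.\\
\textbf{Output:} A solution $\T$.
\begin{algorithmic}[1]
\State By Lemma~\ref{lem:match}, find a linking $Z$ that minimizes $w(Z)$.
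\State For each inner edge $(u,v)\in Z$, mark one of $\bar u,\bar v$ that has the smaller value of $r$.
\State Obtain $Z'$ by replacing each inner edge $(a,b)\in Z$ that has a marked end with $(v_0,a)$ and $(v_0,b)$.
\State \Return the set $\T$ of tours formed by $E^*\cup Z'$.
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}
Let $\T^*$ be an optimal solution, and let $Z^*$ be its set of links, so that $c(Z^*)=\dead^*$. We begin with Algorithm~\ref{alg:four}, and write $Z_\PP$ for the set of links of the half-tours in $\PP$.

\begin{lemma}\label{lem:half}
For $k=4$, we have $c(Z_\PP)\leq\dead^*$.
\end{lemma}
\begin{proof}
Every tour of $\T^*$ becomes one or two half-tours after the deletion of a suitable link. The bound follows from the minimality of $\PP$.
\end{proof}

\begin{lemma}\label{lem:join}
For $k=4$, we have $c(M)\leq\min\{2\dead^*,\frac12\OPT\}$.
\end{lemma}
\begin{proof}
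We have $\odd(E^*\cup Z_\PP)=O$ and $\odd(E^*\cup Z^*)=\emptyset$. Hence $\odd(Z_\PP\cup Z^*)=O$. By Lemma~\ref{lem:pair}, the triangle inequality, and Lemma~\ref{lem:half}, we get $c(M)\leq c(Z_\PP)+c(Z^*)\leq2\dead^*$.

For the second bound, concatenate the tours of $\T^*$ and shortcut them to a cycle on $O$. This cycle costs at most $\OPT$ and is the union of two perfect matchings on $O$.
\end{proof}

\begin{theorem}\label{thm:four}
For equal-demand CARP with $k=4$, Algorithm~\ref{alg:four} finds in polynomial time a solution $\T$ with $\dead(\T)\leq3\dead^*$ and $c(\T)\leq\frac32\OPT$.
\end{theorem}
\begin{proof}
Each edge of $M$ joins two half-tours or closes one half-tour at the depot, so $\T$ is feasible. Its deadheading cost is $c(Z_\PP)+c(M)$. Both bounds follow from Lemmas~\ref{lem:half} and~\ref{lem:join}, since $c(E^*)+\dead^*=\OPT$.
\end{proof}

\begin{theorem}\label{thm:three}
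For equal-demand CARP with $k=3$, Algorithm~\ref{alg:three} finds in polynomial time a solution $\T$ with $\dead(\T)\leq3\dead^*$.
\end{theorem}
\begin{proof}
The set $Z'$ is a linking in which every marked vertex is linked to the depot. Thus, for every inner edge $(u,v)\in Z'$, one of $\bar u,\bar v$ is linked to the depot. Every vertex of $V$ has degree two in $E^*\cup Z'$, so this graph splits into cycles that can share only $v_0$. A cycle avoiding $v_0$ would violate the condition above. So would a tour with four or more customers, at the link between its second and third customers. Hence $\T$ is feasible.

If $a$ is marked, replacing $(a,b)$ raises the cost by $r(a)+r(b)-c(a,b)\leq2r(a)$. The weight of the edge that marked $a$ includes this amount, so $c(Z')\leq w(Z)\leq w(Z^*)$.

A tour of $\T^*$ has at most two inner links. The term $2\min\{r(\bar u),r(\bar v)\}$ of the first one is at most twice the cost of the first link of the tour. That of the second one is at most twice the cost of the last link. Therefore $w(Z^*)\leq3c(Z^*)=3\dead^*$.
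\end{proof}

\section{The Lower Bound for Capacity Four}
We first show that capacity four can express an auxiliary routing problem. We then construct instances of that problem from games, and finally bound their optimal costs.

\subsection{Token routing}
\begin{definition}[Token routing]
An instance consists of a set of nodes, undirected \emph{roads} with nonnegative costs, directed \emph{arcs} between distinct nodes, a set $Q$ of nodes, a target node $z$, and a list of tokens with their start nodes. A \emph{routing} consists of a multi-set $F$ of roads and, for every token, a walk from its start node to $z$, such that
\begin{enumerate}
\item[(1)] $\odd(F)=Q$;
\item[(2)] the walks use only roads of $F$, in either direction, and arcs, in the forward direction;
\item[(3)] in total, the walks use each arc and each copy of a road in $F$ at most once.
\end{enumerate}
The cost of the routing is $c(F)$.
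\end{definition}

We consider only instances that are connected when directions are ignored and that have at least one token.

\begin{lemma}\label{lem:token}
Given an instance of token routing and a number $W>0$, one can construct in polynomial time an instance of CARP with $k=4$ with the following property. For every $d<W$, a routing of cost at most $d$ exists if and only if $\dead^*\leq d$.
\end{lemma}
\begin{proof}
Keep the nodes, and keep the roads as edges without demand. Add a depot $v_0$ and the following customers, each of cost $W$:
\begin{itemize}
\item for each arc $(u,u')$, an \emph{inner customer} joining $u$ and $u'$, and a \emph{spoke} joining $v_0$ and $u'$;
\item for each token, an inner customer that is a loop at $z$, and a spoke joining $v_0$ and its start node.
\end{itemize}
We want $\odd(E^*)\setminus\{v_0\}=Q$. If a node $u$ has the wrong parity, add a new node $u'$ and a dummy arc $(u,u')$ with its two customers. This changes the parity of $u$ and gives $u'$ degree two. No walk to $z$ can use a dummy arc, so the routings are unchanged. There are equally many spokes and inner customers. We identify each arc with its inner customer.

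Consider a routing with road multi-set $F$. Suppose that a token uses the arcs $e_1,\dots,e_j$ in this order, and let $e_{j+1}$ be its loop. Form a half-tour that serves the spoke of the token, follows the token along roads to $e_1$, and serves $e_1$. For each $i\in[j]$, form a half-tour that serves the spoke of $e_i$, follows the token along roads to $e_{i+1}$, and serves $e_{i+1}$. For each unused arc, form a half-tour that serves its spoke and then the arc from head to tail. Every customer is now served once.

Let $F'$ be the part of $F$ not used by the tokens. Every node other than $v_0$ has even degree in $E^*\cup F$. Hence the number of half-tours ending at a node has the same parity as its degree in $F'$. Pair up half-tours that end at the same node as far as possible, and join the remaining ones by the paths that Lemma~\ref{lem:pair} gives in $F'$. This is a solution with deadheading cost at most $c(F)$.

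Conversely, consider a solution with deadheading cost less than $W$. It traverses every customer exactly once. Its deadheaded edges form a multi-set $F$ of roads with $\odd(F)=Q$. Cut the tours at all visits to $v_0$. Every piece begins and ends with a spoke and has at most two inner customers in between. Since there are as many inner customers as spokes, it has exactly two. Thus each piece contains two edge-disjoint half-tours, each consisting of a spoke, a walk on roads, and an inner customer. We say that the spoke \emph{feeds} that customer. Feeding is a bijection from the spokes to the inner customers.

To route a token, start with its spoke, and follow the roads of that half-tour to the customer it feeds. If this is a loop, we have reached $z$. Otherwise it is an arc $e$. We traverse $e$ if the half-tour enters it at the tail, and we stay where we are if the half-tour enters it at the head. In both cases we are at the head of $e$, and we continue with the spoke of $e$. Feeding is injective, and the spoke of a token belongs to no arc. So no half-tour is reached twice, by the same token or by different tokens. Every token therefore reaches $z$, and we obtain a routing of cost $c(F)$.
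\end{proof}

\subsection{The construction}
A \emph{game} has disjoint sets $X$ and $Y$ of variables, a label set $\Sigma_v$ for each variable $v$, and a multi-set $\Phi$ of constraints. A constraint involves one $x\in X$ and one $y\in Y$. It accepts a set of pairs in $\Sigma_x\times\Sigma_y$ in which every label of either variable appears once or twice. The \emph{value} of the game is the largest fraction of constraints satisfied by a labeling. Let $\deg(v)$ be the number of constraints involving $v$; we may assume that $\deg(v)\geq1$.

We use the 2-to-1 Games Theorem with imperfect completeness, with constraint weights replaced by multiplicities in the usual way.

\begin{lemma}[\citealp{KMS17,DKKMS18,BKS19,KMS23}]\label{lem:games}
For every $\eta>0$ there is an integer $q$ such that, for games with at most $q$ labels per variable, it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.
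\end{lemma}

Fix an integer $h\geq7$, and let
\[
\ell=h^2,\qquad L=2h^3,\qquad K=L^h.
\]
Given a game and a positive integer $\mu$, let $N=\mu L|\Phi|$. We build a random instance of token routing with $N$ tokens. The first two steps copy the variables and connect the copies by a sparse random set of constraints. This kind of sparsification is familiar from hardness proofs for bounded-degree constraint satisfaction; see \citet{LM24}. The new difficulty here is that the tokens may use many labels of one copy, and so do not define a labeling.

\paragraph{Blocks.}
There are $h$ layers. An odd layer has $\mu\deg(v)$ \emph{blocks} of type $v$ for each $v\in X$, and an even layer has $\mu\deg(v)$ blocks of type $v$ for each $v\in Y$. Every layer thus has $N/L$ blocks. Each block has $L$ \emph{in-slots} and $L$ \emph{out-slots}, both indexed by $[L]$.

\paragraph{Wires.}
For each $t\in[h-1]$, create $\mu L$ \emph{wires} for each constraint, which gives $N$ wires between layers $t$ and $t+1$. For each type $v$ of layer $t$, attach those of them whose constraints involve $v$ to the out-slots of the blocks of type $v$ by a uniformly random bijection. Attach their other ends to the in-slots of layer $t+1$ in the same way. All these bijections are independent. The blocks and wires form a multigraph $B$.

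\paragraph{Roads.}
A block $\beta$ of type $v$ has two \emph{terminals} $s_\beta,s'_\beta$ and one \emph{lane} $(\beta,a)$ for each $a\in\Sigma_v$. A lane is a path of roads
\[
(s_\beta,p_0,p_1,\dots,p_L,s'_\beta)
\]
with private nodes $p_0,\dots,p_L$. Its first and last roads cost $\ell$, and the others cost $1$. Let $Q$ be the set of all terminals.

\paragraph{Arcs.}
For each lane and each $j\in[L]$, create two nodes, its $j$-th \emph{in-gate} and its $j$-th \emph{out-gate}. Add an arc from the in-gate to whichever of $p_{j-1},p_j$ has an even index, and an arc from the other of these two nodes to the out-gate.

Suppose that a wire joins out-slot $j$ of $\beta$ to in-slot $j'$ of $\beta'$. For each pair of labels $a,a'$ accepted by its constraint, add an arc from the $j$-th out-gate of $(\beta,a)$ to the $j'$-th in-gate of $(\beta',a')$. The \emph{lane graph} $\Gamma$ has the lanes as vertices and one undirected edge for each such arc. We say that the wire \emph{carries} this edge. The maximum degree of $\Gamma$ is at most $4L$.

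\paragraph{Tokens.}
Each block of layer $1$ has a new start node with $L$ tokens, and arcs from this node to all its in-gates. Every out-gate of layer $h$ has an arc to the target $z$.

\subsection{The cost of a routing}
\begin{lemma}\label{lem:yes}
If the game has value at least $1-\frac{1}{8hL}$, then for every outcome of the random choices there is a routing of cost at most $(h+2)N$.
\end{lemma}
\begin{proof}
Fix an optimal labeling. In every block, select the lane given by the label of its type, and put one copy of this lane into $F$. Then $\odd(F)=Q$, and the cost is $\frac{hN}{L}(L+2\ell)=(h+1)N$.

We send one token through every slot. The token at in-slot $j$ of a block enters the selected lane, crosses the road $(p_{j-1},p_j)$, and leaves by the $j$-th out-gate. In layer $h$ it then moves to $z$. In an earlier layer, if the constraint of the next wire is satisfied, an arc leads to the selected lane of the next block. If it is violated, an arc still leads to some other lane of that block, because every label appears in an accepted pair. The token enters that lane at some node $p_i$ and walks through a terminal to the node $p_i$ of the selected lane. We add two copies of this path to $F$. This preserves all parities and costs at most $4(\ell+L)\leq8L$.

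At most $h\cdot\frac{N}{8hL}$ wires have violated constraints, so these additions cost at most $N$ in total.
\end{proof}

For games of small value, we need two properties of the random wiring. Given an integer $g$, call a set $S$ of lanes \emph{solid} if $|S|\leq hN$, it contains at most $K$ lanes of each block, and every component of $\Gamma[S]$ has more than $g$ vertices. Two parallel edges count as a cycle of length two.

\begin{lemma}\label{lem:key}
For every $h\geq7$ there is $\eta\in(0,\frac1{8hL}]$ such that, for every $q$, there are positive integers $g$ and $\mu$ for which the following holds. If the game has at most $q$ labels per variable and value at most $\eta$, then with probability at least $\frac12$,
\begin{enumerate}
\item[(1)] at most $\frac{N}{2hK}$ blocks lie on cycles of $B$ of length at most $g$; and
\item[(2)] for every $t\in[h-1]$, every solid set $S^-$ in layers $1,\dots,t$, and every solid set $S^+$ in layers $t+1,\dots,h$, fewer than $\frac{N}{hK}$ wires carry an edge between $S^-$ and $S^+$.
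\end{enumerate}
\end{lemma}

The proof is given in Section~\ref{sec:key}. We first show that these properties force the tokens to use almost $hN$ different lanes.

\begin{lemma}\label{lem:no}
If properties (1) and (2) of Lemma~\ref{lem:key} hold, then every routing costs at least $(3h-12)N$.
\end{lemma}
\begin{proof}
Consider a routing with road multi-set $F$. We may assume that $c(F)\leq3hN$. Roads stay within blocks and arcs lead forward, so every token visits one block of each layer, following wires. A block of layer $t$ can be reached from at most $L^{t-1}$ blocks of layer $1$. Hence at most $L^t\leq K$ tokens visit it.

\smallskip
\textbf{Step 1: discarding a few tokens.}
A token that visits a terminal uses at least two roads of cost $\ell$. So there are at most $\frac{3hN}{2\ell}=\frac{3N}{2h}$ such tokens. By property (1), at most $\frac{N}{2h}$ tokens visit a block that lies on a cycle of $B$ of length at most $g$. Discard the tokens of both kinds.

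Each remaining token uses exactly one lane in each layer, and so traces a path with $h-1$ edges in $\Gamma$. These paths are edge-disjoint. Their union $U$ satisfies
\begin{equation}\label{eq:edges}
|E(U)|\geq\Bigl(1-\frac2h\Bigr)N(h-1)\geq(h-3)N.
\end{equation}

Every gate is attached to its lane by a single arc. Hence two edges of $U$ at the same lane are carried by different wires. A cycle of $U$ therefore projects to a closed walk in $B$ whose consecutive wires are distinct, and such a walk contains a cycle of $B$. By our choice of the discarded tokens, $U$ has no cycle of length at most $g$.

\smallskip
\textbf{Step 2: counting the lanes of $U$.}
Let $U_{\leq t}$ and $U_{\geq t}$ be the subgraphs of $U$ induced by the indicated layers. Call a vertex of $U$ in layer $t$ \emph{early} if its component in $U_{\leq t}$ has at most $g$ vertices, and \emph{late} if its component in $U_{\geq t}$ has at most $g$ vertices. On the path of a token, the early vertices form a prefix and the late vertices form a suffix. Consequently, every edge $uu'$ of $U$, with $u$ in the lower layer, is of at least one of the following kinds:
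\begin{enumerate}
\item[(a)] both ends are early;
\item[(b)] both ends are late, and neither is early;
\item[(c)] $u$ is early and $u'$ is not, or $u'$ is late and $u$ is not;
\item[(d)] $u$ is not early and $u'$ is not late.
\end{enumerate}

Suppose that edges of kind (a) form a cycle, and let $t$ be its highest layer. The cycle lies in the component of $U_{\leq t}$ containing an early vertex of layer $t$. It thus has length at most $g$, which is impossible. So the edges of kind (a) form a forest. By considering the lowest layer, the edges of kind (b) also form a forest. The two forests are vertex-disjoint and have at most $|V(U)|$ edges together.

Each token contributes at most two edges of kind (c), so there are at most $2N$ of them.

For kind (d), fix $t\in[h-1]$. Let $S^-$ and $S^+$ be the sets of vertices that lie in components with more than $g$ vertices of $U_{\leq t}$ and $U_{\geq t+1}$, respectively. Both sets are solid. Every edge of kind (d) between layers $t$ and $t+1$ joins $S^-$ to $S^+$. A wire carries at most $K$ edges of $U$, so by property (2) there are at most $N/h$ such edges. Summing over $t$, at most $N$ edges are of kind (d).

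We conclude that $|E(U)|\leq|V(U)|+3N$. With \eqref{eq:edges}, this gives
\begin{equation}\label{eq:lanes}
|V(U)|\geq(h-6)N.
\end{equation}

\smallskip
\textbf{Step 3: the cost.}
The nodes $p_i$ have even degree in $F$, so the multiplicities of the roads of a lane all have the same parity. The terminals have odd degree, so every block has a lane with odd multiplicities. This lane contributes at least $L+2\ell\geq L+2$ to $c(F)$.

A token enters a lane at an even index and leaves it at an odd index. Hence every lane in $V(U)$ contains a road of $F$, and it contributes at least $2$ whichever parity it has. A block with $j$ lanes in $V(U)$ therefore contributes at least $L+2j$. There are $hN/L$ blocks, so \eqref{eq:lanes} yields
\[
c(F)\geq hN+2|V(U)|\geq(3h-12)N.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:hard}
Let $\varepsilon>0$ be a constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the deadheading cost of equal-demand CARP with $k=4$ has no $(3-\varepsilon)$-approximation algorithm.
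\end{theorem}
\begin{proof}
Choose $h\geq7$ with $(3-\varepsilon)(h+2)<3h-12$. Take $\eta$ from Lemma~\ref{lem:key}, then $q$ from Lemma~\ref{lem:games}, and then $g$ and $\mu$ from Lemma~\ref{lem:key}. All of these are constants. Given a game, build the instance of token routing and apply Lemma~\ref{lem:token} with $W=3hN$. This takes randomized polynomial time.

If the value of the game is at least $1-\eta$, then $\dead^*\leq(h+2)N$ by Lemma~\ref{lem:yes}. A $(3-\varepsilon)$-approximation algorithm then returns a solution with deadheading cost less than $(3h-12)N$. If the value is at most $\eta$, then by Lemmas~\ref{lem:key} and~\ref{lem:no}, with probability at least $\frac12$ no such solution exists. Independent repetitions thus decide the NP-hard problem of Lemma~\ref{lem:games} with bounded error.
\end{proof}

\section{Proof of Lemma~\ref{lem:key}}\label{sec:key}
We prove property (2) by a union bound. Since $q$ depends on $\eta$, our bound on the number of solid sets must not depend on $q$. This is the reason for requiring large components.

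Choose $\eta\in(0,\frac1{8hL}]$, depending only on $h$, so small that
\begin{equation}\label{eq:eta}
2^{(8L+2)h}\,e^2\,(ehK^3\eta)^{1/(hK)}\leq\frac1{4h}.
\end{equation}
Given $q$, choose $g\geq2$ with $(eqg)^{1/g}\leq2$, and let $R=(2L)^{g+1}$. Finally, let $\mu$ be a multiple of $hK$ so large that $\mu L>R$ and
\begin{equation}\label{eq:mu}
\frac{R(R+1)L}{\mu L-R}\leq\frac1{8hK}.
\end{equation}
In particular, $m=\frac N{hK}$ is an integer.

\begin{claim}\label{cl:girth}
Property (1) fails with probability at most $\frac14$.
\end{claim}
\begin{proof}
Fix a block, and explore $B$ from it by breadth-first search to depth $g$. For each unexplored slot, reveal its wire and then the slot at the other end of that wire. At most $R$ wires are revealed. Given everything revealed before, the slot at the other end is uniform among the unrevealed slots of one bijection. There are at least $\mu L-R$ of these, and at most $(R+1)L$ of them belong to blocks already discovered. If no wire leads to a block already discovered, the initial block lies on no cycle of length at most $g$.

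By \eqref{eq:mu}, each block lies on such a cycle with probability at most $\frac1{8hK}$. There are $hN/L\leq N$ blocks, so the claim follows from Markov's inequality.
\end{proof}

Now fix $t\in[h-1]$, and condition on all wires except those between layers $t$ and $t+1$. This determines the solid sets in layers $1,\dots,t$ and those in layers $t+1,\dots,h$.

\begin{claim}\label{cl:count}
Each of these two families contains at most $2^{(4L+1)hN}$ sets.
\end{claim}
\begin{proof}
For a solid set $S$, choose one root in each component of $\Gamma[S]$. There are at most $hN/g$ roots among at most $qhN$ lanes. We use the inequality $\sum_{i\leq\kappa}\binom ni\leq(en/\kappa)^\kappa$, valid for $0<\kappa\leq n$. It shows that the number of possible root sets is at most $(eqg)^{hN/g}\leq2^{hN}$.

Given the roots, explore $\Gamma[S]$ in a fixed order, and record for each vertex which of its at most $4L$ edges lead into $S$. The record can be padded to $4LhN$ bits. Together with the roots, it determines $S$.
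\end{proof}

\begin{claim}\label{cl:prob}
Fix solid sets $S^-$ and $S^+$ from the two families. The probability that at least $m$ wires carry an edge between them is at most $e^{2N}(ehK^3\eta)^m$.
\end{claim}
\begin{proof}
For each block $\beta$ of layer $t$ or $t+1$, let $\Lambda(\beta)$ be the set of labels $a$ with $(\beta,a)\in S^-\cup S^+$. Then $|\Lambda(\beta)|\leq K$. Call a wire joining $\beta$ and $\beta'$ \emph{successful} if its constraint accepts a pair of labels from $\Lambda(\beta)$ and $\Lambda(\beta')$. These are exactly the wires counted in the claim.

First consider an independent experiment. In it, each end of each of the $N$ wires chooses a uniformly random slot of the appropriate type, with repetitions allowed. Let $p_\phi$ be the probability that a wire with constraint $\phi$ is successful.

To bound these probabilities, define a random labeling of the game. Independently for each variable $v$, choose a uniformly random block $\beta$ of type $v$ in layer $t$ or $t+1$, whichever contains this type. Give $v$ a uniformly random label from $\Lambda(\beta)$, or an arbitrary label if this set is empty. The constraint $\phi$ is satisfied with probability at least $p_\phi/K^2$. The value of the game is at most $\eta$, so $\sum_{\phi\in\Phi}p_\phi\leq K^2\eta|\Phi|$.

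The success probabilities of the $N$ wires thus sum to at most $K^2\eta N$. By independence and a union bound over sets of $m$ wires, at least $m$ wires are successful with probability at most
\[
\frac{(K^2\eta N)^m}{m!}\leq\Bigl(\frac{eK^2\eta N}{m}\Bigr)^m=(ehK^3\eta)^m.
\]

The actual wiring is the independent experiment conditioned on no slot being chosen twice. A random map between two sets of size $n$ is a bijection with probability $n!/n^n\geq e^{-n}$. There are $2N$ slots in total, so the conditioning event has probability at least $e^{-2N}$. The claim follows.
\end{proof}

By Claims~\ref{cl:count} and~\ref{cl:prob} and by \eqref{eq:eta}, property (2) fails for the fixed $t$ with probability at most
\[
2^{(8L+2)hN}\,e^{2N}\,(ehK^3\eta)^{N/(hK)}\leq(4h)^{-N}\leq\frac1{4h}.
\]
This holds for every outcome of the other wires. Summing over $t$, property (2) fails with probability at most $\frac14$. Together with Claim~\ref{cl:girth}, this proves Lemma~\ref{lem:key}.\qed

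\section{A Note on Larger Capacities}
For $k\in\{3,4\}$, our algorithms find a solution without deadheading whenever one exists. From $k=5$ on, even this is hard. The length bound five also appears in the hardness of finding disjoint short paths~\citep{IPS82}; here the tours must in addition use every edge.

\begin{theorem}\label{thm:five}
For every fixed integer $k\geq5$, it is NP-complete to decide whether $\dead^*=0$ in equal-demand CARP, even on multigraphs in which every edge is a customer of cost one. Hence, unless $\mathrm{P}=\mathrm{NP}$, the deadheading cost cannot be approximated in polynomial time within any factor, even one that depends on the input size.
\end{theorem}
\begin{proof}
Membership in NP is clear. We reduce from satisfiability of CNF formulas in which every variable occurs twice positively and once negatively. This case is NP-complete by the argument of \citet{Tovey84}: give each occurrence its own variable, tie the copies of a variable together by a cycle of implications, and complement variables where necessary.

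A \emph{strand} is a path whose internal vertices have no other edges. Create a vertex for each clause, and join it to a new \emph{tip} vertex by a strand of length $1$. For each variable $x$, create vertices $u_0,u_1,u_2$ and the following seven strands.
\begin{center}
\small
\begin{tabular}{clc}
\hline
Strand & Ends & Length\\
\hline
$A_1$ & a new tip and $u_0$ & $2$\\
$A_2$ & $u_0$ and $u_1$ & $k-4$\\
$A_3$ & $u_1$ and $u_2$ & $1$\\
$A_4$ & $u_2$ and a new tip & $1$\\
$P_0$ & $u_0$ and the clause of the negative occurrence & $k-4$\\
$P_1$ & $u_1$ and the clause of the first positive occurrence & $k-3$\\
$P_2$ & $u_2$ and the clause of the second positive occurrence & $k-3$\\
\hline
\end{tabular}
\end{center}
Call the clause vertices and the vertices $u_i$ \emph{junctions}. Join the depot to each tip by one edge, and to each junction with $d$ strands by $d-2$ parallel edges. All edges are customers of cost one.

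Suppose that the formula has a satisfying assignment. If $x$ is true, form the trails $A_1P_0$ and $A_2A_3A_4$, and leave $P_1$ and $P_2$ as separate trails. If $x$ is false, form the trails $A_1A_2$, $P_1A_3$ and $P_2A_4$, and leave $P_0$ as a separate trail. The combined trails have length $k-2$, and the strands of true literals have length at most $k-3$. At each clause, append its strand of length $1$ to the strand of one true literal. Now every trail has length at most $k-2$. One trail ends at each tip, and $d-2$ trail ends lie at each junction with $d$ strands. Closing each trail with two depot edges gives a solution without deadheading.

Conversely, suppose that a solution traverses every edge exactly once. Cut its tours at the depot. Each piece consists of two depot edges and a sequence of distinct strands of total length at most $k-2$. Say that two strands are \emph{joined} at a junction if a piece passes there from one to the other. Every junction has two more strands than depot edges, so some two strands are joined at it. Call a strand $P_i$ \emph{active} if it is joined to another strand at its clause. Then every clause has an active strand.

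We claim that if the strand $P_0$ of a variable is active, then its strands $P_1$ and $P_2$ are not. At $u_0$, the strand $P_0$ cannot be joined to $A_1$, since this gives length at least $1+(k-4)+2>k-2$. So $A_2$ is joined at $u_0$ to $A_1$ or to $P_0$. If $A_2$ were also joined at $u_1$, the length would be at least
\[
2+(k-4)+1=k-1\qquad\text{or}\qquad1+2(k-4)+1=2k-6,
\]
respectively. Both exceed $k-2$, because $k\geq5$. Hence $P_1$ and $A_3$ are joined at $u_1$. Their total length is already $k-2$, so $P_1$ is not active and $A_3$ is not joined at $u_2$. Then $P_2$ and $A_4$ are joined at $u_2$, and $P_2$ is not active for the same reason.

Set each variable to false exactly when its strand $P_0$ is active. By the claim, every active strand belongs to a true literal, so the formula is satisfied.

Finally, an algorithm with any finite ratio must return deadheading cost zero whenever $\dead^*=0$.
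\end{proof}

\section{Conclusion}
We studied the deadheading cost of equal-demand CARP as a function of the capacity. The ratio $3$ known for unlimited capacity also holds for $k\in\{3,4\}$. It is optimal for $k=4$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and no ratio is possible for any fixed $k\geq5$ unless $\mathrm{P}=\mathrm{NP}$. Two questions remain open. One is the best ratio for $k=3$, where our simulation of tokens does not apply. The other is whether the random wiring can be replaced by an explicit one, which would establish Theorem~\ref{thm:hard} under $\mathrm{P}\neq\mathrm{NP}$.

\end{document}
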